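\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[total={6.4in,8.6in}]{geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\ba}{\bm{a}}

\begin{document}

\title{\bf The Computational Threshold of\\ Foresighted Decision-Making under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When individuals arrive one at a time and earlier treatments spill over onto later outcomes, each decision must account for its effect on the future. Xiang, Wang and Cai found the optimal policy when the spillover is additive. They described the problem as intractable once the spillover interacts with the treatment, where backward induction faces exponentially many histories. We show that tractability is governed by a single feedback index $\rho$, with a sharp threshold at $\rho=1$. In the linear interaction model, $\rho$ is the product of the margin constant, the size of the interaction and the spectral norm of the interference weights. For $\rho<1$, the optimal history-dependent policy can be approximated to any accuracy in fully polynomial time, for general smooth outcome models and with no restriction on neighborhood sizes or memory length. If the coefficients of the linear interaction model and the context distribution are unknown, a polynomial-time policy attains the minimax regret $\mathcal O(\sqrt T)$ against this optimum. Above the threshold, every polynomial-time policy has linear worst-case regret unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the model is known. The algorithm rests on an exact formula for the value of foresight and on a recursion that passes confidence intervals both forward and backward in time.
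\end{abstract}

\section{Introduction}\label{sec:intro}

A contextual bandit algorithm treats each arriving individual according to the benefit expected for that individual. Under \emph{interference}, the treatment also changes the outcomes of people who arrive later. \citet{xiang2025} formalized this by letting the $t$-th outcome depend on a weighted average $\kappa_t$ of earlier actions. When $\kappa_t$ enters additively, they showed that it is optimal to add a deterministic correction to the treatment effect, which they call the \emph{interference effect on subsequent outcome} (ISO). Their method, FRONT, learns this correction online.

Additivity says that a treatment works equally well however many others have received it. This is doubtful in the applications that motivate the model. A vaccine message may add little once a person's contacts have seen it, and the return to a discount depends on how common recent discounts have been. With such an interaction, today's action changes whom it is best to treat tomorrow, and those decisions have their own spillovers. The ISO then depends on the history, and an average over $N$ predecessors gives a dynamic program with $2^N$ states. \citet[Sections 2 and 7.1]{xiang2025} call the optimal policy intractable, both for general outcome models and for the simplest interaction model. This paper asks when that verdict is right.

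The literature on bandits with interference mainly studies rounds in which a whole group is treated at once \citep{agarwal2024,jia2024,xu2024,gleich2026,wang2026}. Policy targeting on networks likewise chooses an allocation with all covariates in view \citep{viviano2019,kitagawa2023}. Closer to our setting are bandits with memory \citep{clerici2024,ann2026,liu2026}. There, regret of order $\sqrt T$ is available for finite memory, by optimizing over blocks of actions or by planning over memory states. In our problem the planning step is the main obstacle.

General simulation methods do not remove it. Sparse sampling is exponential in the effective horizon \citep{kearns2002}. The multilevel method of \citet{beck2023} is polynomial when a discount factor is bounded away from one, whereas an ISO may be spread over a constant fraction of all arrivals. The recursive gradient method of \citet{cetin2025} handles long horizons for packing programs, at a cost exponential in a power of the inverse accuracy. The closest work is that of \citet{gamarnik2014}, who showed that random rewards can create correlation decay and make optimization on a network easy. Their problem is offline, their graphs have bounded degree, and their sufficient conditions do not meet their hardness result. Related decay conditions are used in discounted multi-agent reinforcement learning, at a cost that grows with neighborhood size \citep{qu2019,alfano2021}. Sharp computational thresholds are known for counting in spin systems \citep{weitz2006,sly2010,slysun2014}. We know of none for treatment assignment under interference.

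This paper makes three \underline{contributions}. First, we \textbf{solve the general planning problem below an explicit threshold}. We give an exact formula for the ISO in a general smooth outcome model and define a feedback index $\rho$. If $\rho<1$, the ISO can be computed to accuracy $\epsilon$ in time polynomial in $T$ and $1/\epsilon$, on every network (Theorems~\ref{thm:bracket} and~\ref{thm:plan}). For the interaction model of \citet{xiang2025}, the condition reads
\begin{equation}\label{eq:intro}
\rho=M\,|\gamma_1-\gamma_0|\,\|W\|<1 .
\end{equation}
Here $M$ is the margin constant, $\gamma_a$ is the spillover coefficient under action $a$, and $W$ is the weight matrix. The additive model is the case $\rho=0$.

Second, we \textbf{learn this optimum at the minimax rate}. In a linear model where the exposure interacts with both the treatment and the context, our policy runs in polynomial time and has regret $\mathcal O(\sqrt T)$ against the best history-dependent policy (Theorem~\ref{thm:regret}). A lower bound matches this rate. For windows of length $\mathcal O(\sqrt t)$, the termination time need not be known.

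Third, we prove that \textbf{the threshold is sharp}. Fix any $\rho_0>1$. On instances with $\rho\le\rho_0$, no polynomial-time policy has sublinear regret unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). The transition occurs at the same point for every bounded, efficiently samplable distribution of direct effects with a continuous density.

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:method} derives the optimal policy and the algorithms. Section~\ref{sec:theory} gives the guarantees and Section~\ref{sec:dis} discusses their scope. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:setup}

\subsection{Framework}

We use the framework of \citet{xiang2025}. At time $t=1,\dots,T$, a context $\x_t\sim\mathcal P_X$ is drawn independently of the past. The decision maker sees it, chooses $a_t\in\{0,1\}$, and observes
\[
y_t=\mu(\x_t,\kappa_t,a_t)+e_t,\qquad \kappa_t=\sum_{s<t}w_{ts}a_s .
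\]
Given the past, $\x_t$ and $a_t$, the noise has mean zero and variance at most $\sigma^2$. The matrix $W=(w_{ts})$ is known, nonnegative and strictly lower triangular, with row sums at most one. We write $\|W\|$ for its spectral norm and $\zeta_t=\sum_{s=t+1}^Tw_{st}$ for its column sums, so that $\|W\|^2\le\max_t\zeta_t$. A \emph{window} of length $g(t)$ puts weight $1/g(t)$ on each of the last $g(t)$ actions.

A policy may be randomized and may use everything observed so far. Let $V^\ast$ be the largest expected total outcome of a policy that knows $\mu$, $\mathcal P_X$ and $T$. The regret of a policy is
\[
R(T)=V^\ast-\E\sum_{t=1}^T\mu(\x_t,\kappa_t,a_t).
\]
This is at least the regret $R_1(T)$ of \citet{xiang2025}, whose benchmark is one particular policy.

\subsection{Working Models and the Feedback Index}

Let $\tau(\x,\kappa)=\mu(\x,\kappa,1)-\mu(\x,\kappa,0)$ be the direct effect at exposure $\kappa$. The next two assumptions hold throughout.

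\begin{assumption}[Smoothness]\label{ass:smooth}
The function $\mu$ is twice continuously differentiable in $\kappa\in[0,1]$. For constants $L,\Gamma>0$ and $\Gamma_2\ge0$, we have $|\mu|\le L$, $|\partial_\kappa\mu|\le L$, $|\partial_\kappa\tau|\le\Gamma$ and $|\partial_\kappa^2\mu|\le\Gamma_2$.
\end{assumption}

\begin{assumption}[Margin]\label{ass:margin}
For every $\kappa\in[0,1]$, the variable $\tau(\x,\kappa)$ with $\x\sim\mathcal P_X$ has a density bounded by $f$.
\end{assumption}

Assumption~\ref{ass:margin} is the usual margin condition $\Pr(|\tau+z|\le l)\le Ml$, imposed at every threshold $z$, with $M=2f$. Define
\begin{equation}\label{eq:rho}
A=f\Gamma,\qquad B=f,\qquad C=f\Gamma^2+\Gamma_2,\qquad \rho=\bigl(A+\sqrt{BC}\bigr)\|W\| .
\end{equation}
We call $\rho$ the \emph{feedback index}. Our planning results need no further structure on $\mu$. For learning we use the \emph{linear interaction model}
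\begin{equation}\label{eq:model}
\mu(\x,\kappa,a)=\phi(\x)^\top\bm\beta_a+\kappa\,\phi(\x)^\top\bm\gamma_a,
\end{equation}
with a known feature map $\phi$ into $\R^d$ and unknown $\bm\theta=(\bm\beta_0,\bm\gamma_0,\bm\beta_1,\bm\gamma_1)$. When $\phi$ has an intercept, this contains the additive model of \citet{xiang2025} and both alternatives in their Section 7.1.

In model \eqref{eq:model} we have $\Gamma_2=0$ and $\rho=2f\Gamma\|W\|$, which gives \eqref{eq:intro}. The condition $\rho<1$ allows sizable interactions. Suppose that $\|W\|\le1$, that the interaction is constant in $\x$, and that direct effects are uniformly distributed. Then full exposure may shift the direct effect by anything less than half of its range across the population. The spillover common to both actions is unrestricted.

\section{The Proposed Method: BRACE}\label{sec:method}

\subsection{The Optimal Policy}

For a correction $z\in\R$, let $\pi(\x;\kappa,z)=\I\{\tau(\x,\kappa)+z\ge0\}$. Define
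\begin{equation}\label{eq:pq}
p(\kappa,z)=\E\,\pi(\x;\kappa,z),\qquad
q(\kappa,z)=\E\,(\partial_\kappa\mu)\bigl(\x,\kappa,\pi(\x;\kappa,z)\bigr).
\end{equation}
These are the treatment rate and the marginal value of exposure under this rule. We extend both to $\kappa\in\R$ by clipping $\kappa$ to $[0,1]$.

\begin{proposition}[Optimal policy for general outcome models]\label{prop:opt}
Define $z_T,z_{T-1},\dots,z_1$ on fractional histories $\ba\in[0,1]^{t-1}$ by
\begin{equation}\label{eq:iso}
z_t(\ba)=\sum_{s=t+1}^Tw_{st}\,\E\,q(\kappa_s,z_s).
\end{equation}
In the expectation, $\ba$ is continued by $a_t\sim\mathrm{Uniform}[0,1]$ and then by $a_r\sim\mathrm{Bernoulli}(p(\kappa_r,z_r))$ for $r>t$, and each $\kappa_r,z_r$ is evaluated on the continued history. Then $a_t^\ast=\pi(\x_t;\kappa_t,z_t(a_1,\dots,a_{t-1}))$ attains $V^\ast$.
\end{proposition}

Thus $z_t$ is the ISO of the general model. If $\bm\gamma_0=\bm\gamma_1$ in \eqref{eq:model}, then $q$ is constant and $z_t=\zeta_t\,\E\phi(\x)^\top\bm\gamma_0$. This recovers the finite-horizon form of the FRONT rule, and shows that future contexts enter only through their mean.

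With an interaction, $z_t$ need not be a function of $\kappa_t$. Take $\mu=a(x+\gamma\kappa)$ with $x$ uniform on $[-\frac12,\frac12]$, $0<|\gamma|\le\frac14$, and a window of length two. The change $c_t$ in $z_t$ caused by switching $a_{t-1}$ from $0$ to $1$ satisfies $c_t=\frac\gamma2(\frac\gamma2+c_{t+1})$ with $c_T=0$, whereas $a_{t-2}$ has no effect. Histories ending in $(0,1)$ and $(1,0)$ therefore have the same exposure but different optimal thresholds.

\subsection{Bracketing the ISO}\label{sec:bracket}

Equation \eqref{eq:iso} asks for future optimal actions, each of which needs its own ISO. Simulating this to depth $\log(1/\epsilon)$ with $\epsilon^{-2}$ samples per level takes superpolynomial time. Moreover, actions are discontinuous in the estimates, so a small error occasionally flips a heavily weighted action. We therefore compute confidence intervals, and refine only those simulated decisions that the intervals leave in doubt. The design borrows from multilevel Monte Carlo \citep{giles2008,beck2023}, from adaptive sampling near a discontinuity \citep{gileshaji2019}, and from fixed-effort splitting \citep{garvels2000}. It uses three notions.

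\paragraph{Enclosures.}
A \emph{response pair} is a pair of measurable maps $\tilde p:\R^2\to[0,1]$ and $\tilde q:\R^2\to[-L,L]$. Using it in place of $(p,q)$ in Proposition~\ref{prop:opt} defines functions $\tilde z_t$ with $|\tilde z_t|\le L\zeta_t$. An \emph{enclosure with slack $\eta$} measurably assigns to any compact intervals $I,J$ two compact intervals whose lengths satisfy
\begin{equation}\label{eq:encl}
|\mathsf P(I,J)|\le A|I|+B|J|+\eta,\qquad |\mathsf Q(I,J)|\le C|I|+A|J|+\eta .
\end{equation}
It \emph{encloses} $(\tilde p,\tilde q)$ if $\tilde p(I\times J)\subseteq\mathsf P(I,J)$ and $\tilde q(I\times J)\subseteq\mathsf Q(I,J)$ for all $I,J$. By Lemma~\ref{lem:lip}, the ranges of $p$ and $q$ form an enclosure with slack zero.

\paragraph{Scenarios.}
A \emph{scenario} for time $t$ is a list $\omega$ of $t-1$ entries. Entry $s$ is either \emph{fixed}, with a value $\alpha_s\in[0,1]$, or \emph{free}, with a seed $U_s\in[0,1]$. Given a response pair, the scenario determines actions in time order: $a_s=\alpha_s$ at a fixed entry, and $a_s=\I\{U_s\le\tilde p(\kappa_s,\tilde z_s)\}$ at a free one. It therefore determines two \emph{targets}, $\kappa_t(\omega)$ and $\tilde z_t(\omega)$. An observed history is a scenario whose entries are all fixed.

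\paragraph{Questions.}
A \emph{question} is a triple $\xi=(\mathsf P,\omega',u)$ or $\xi=(\mathsf Q,\omega',u)$, where $\omega'$ is a scenario for some time $s$ and $u\in\R$. Its correct answer is
\[
b(\xi)=\I\{u\le\tilde p(\kappa_s(\omega'),\tilde z_s(\omega'))\}\quad\text{or}\quad
b(\xi)=\I\{u\le\tilde q(\kappa_s(\omega'),\tilde z_s(\omega'))\},
\]
respectively. Each target of $\omega$ equals $S_0+\int b\,d\nu_0$ for a number $S_0$ and a finite measure $\nu_0$ on questions:
\begin{align}
\kappa_t(\omega):\quad&S_0=\sum_{s\text{ fixed}}w_{ts}\alpha_s,&&
\nu_0=\sum_{s\text{ free}}w_{ts}\,\mathrm{Dirac}(\mathsf P,\omega_{<s},U_s),\label{eq:nuk}\\
\tilde z_t(\omega):\quad&S_0=-L\zeta_t,&&
\nu_0=2L\sum_{s>t}w_{st}\,\mathrm{Law}(\mathsf Q,\omega^{(s)},u).\label{eq:nuz}
\end{align}
In \eqref{eq:nuz}, $u$ is uniform on $[-L,L]$. The scenario $\omega^{(s)}$ extends $\omega$ by a fixed entry at $t$ with a uniform value, and by free entries at $t+1,\dots,s-1$ with uniform seeds. All these draws are independent. Neither $S_0$ nor $\nu_0$ depends on the response pair, and both measures are easy to sample.

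Given a bound $\rho_0\in(0,1)$ on the feedback index, set
\[
\delta=(1-\rho_0)/4,\qquad \Lambda=\lceil 8/\delta\rceil+1 .
\]
Algorithm~\ref{alg:bracket} returns an interval for each target. At depth $k=0$ it makes no recursive call.

\begin{algorithm}[t]
\caption{$\textsc{Bracket}(k,\omega)$}\label{alg:bracket}
\begin{algorithmic}[0]
\State Run the following from \eqref{eq:nuk} to obtain $I$, and from \eqref{eq:nuz} to obtain $J$. Return $(I,J)$.
\State Write $m_j$ for the mass of $\nu_j$. A stage with $m_j=0$ leaves $S_j$ and $\nu_j$ unchanged.
\For{$j=0,\dots,k-1$, with $N=\Lambda^{4(k-j)}$,}
\State (1) Draw $N$ independent questions from $\nu_j/m_j$. Give each the mass $m_j/N$.
\State (2) For each drawn question, with scenario $\omega'$ and level $u$, make $N$ independent calls to $\textsc{Bracket}(j,\omega')$. Apply its map $\mathsf P$ or $\mathsf Q$ to each output. The resulting interval votes $1$ if it lies strictly above $u$, votes $0$ if it lies strictly below $u$, and otherwise abstains.
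\State (3) A question with at most $\delta N$ votes is \emph{undecided}. Answer every other question by a majority of its votes, breaking ties toward $0$.
\State (4) Let $S_{j+1}$ be $S_j$ plus the mass answered $1$. Let $\nu_{j+1}$ consist of the undecided questions, with their masses.
\EndFor
\State Output $[S_k-\Delta,\ S_k+m_k+\Delta]$, where $\Delta=\sum_{j<k}\Lambda^{-(k-j)}m_j$.
\end{algorithmic}
\end{algorithm}

\subsection{From Brackets to Decisions}\label{sec:decide}

Fix $\epsilon\in(0,\frac12]$ and a grid of mesh $\epsilon$ on $[0,1]\times[-2L-1,2L+1]$. Given an outcome model and a sample of contexts, evaluate \eqref{eq:pq} at the grid points with sample averages in place of expectations. Extend to $\R^2$ using the nearest grid point. We call the resulting response pair $(\widehat p,\widehat q)$ a \emph{table}. Its \emph{error} is $\max(\|\widehat p-p\|_\infty,\|\widehat q-q\|_\infty)$.

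To estimate the ISO at a history $\ba$, let $\mathsf P(I,J)$ and $\mathsf Q(I,J)$ be the smallest intervals containing $\widehat p(I\times J)$ and $\widehat q(I\times J)$. Make $2\lceil8\log(1/\epsilon)\rceil+1$ independent calls to $\textsc{Bracket}(k,\ba)$ with $k=\lceil\delta^{-1}\log(1/\epsilon)\rceil$. Let $\widehat z_t(\ba)$ be the median of the midpoints of the intervals $J$, clipped to $[-L\zeta_t,L\zeta_t]$.

Algorithm~\ref{alg:brace} adds a warm-up for model \eqref{eq:model}, using the constants in Assumption~\ref{ass:learn} below. We call it BRACE, for \underline{bra}cketing \underline{c}arryover \underline{e}ffects. If $T$ is known, it is run once on $(0,T]$. Otherwise it is run on $(0,1]$, $(1,2]$, $(2,4]$, and so on.

\begin{algorithm}[t]
\caption{BRACE on the period $(T_1,T_2]$}\label{alg:brace}
\begin{algorithmic}[0]
\State Set $D=\sum_{s\le T_1<r\le T_2}w_{rs}$, $\ n_0=\lceil\sqrt{T_2}+16D+t_0\rceil$, $\ n_1=\lceil4\bar\zeta\rceil n_0$. Stop at time $T_2$.
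\State (1) Treat the first $n_0$ arrivals independently with probability $1/4$, and the next $n_1$ with probability $3/4$.
\State (2) Fit \eqref{eq:model} to these arrivals by least squares. Project onto $\{\|\bm\theta\|_2\le L_\theta\}$ to obtain $\widehat{\bm\theta}$ and $\widehat\tau$.
\State (3) Build a table from $\widehat{\bm\theta}$ and the warm-up contexts, with $\epsilon=1/T_2$.
\State (4) For each remaining $t$, compute $\widehat z_t$ at the observed history for horizon $T_2$. Choose $a_t=\I\{\widehat\tau(\x_t,\kappa_t)+\widehat z_t\ge0\}$.
\end{algorithmic}
\end{algorithm}

Like the warm-up of FRONT, Step (1) moves the exposure on purpose. This matters because a convergent $\kappa_t$ becomes collinear with the intercept. For the same reason, the limiting Gram matrix in the asymptotic normality theorem of \citet{xiang2025} is singular when $\phi$ has an intercept, and we do not rely on that theorem.

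\section{Theory}\label{sec:theory}

The letter $c$ denotes a positive constant that may change from line to line. In the upper bounds it depends only on $\rho_0$, $d$, $\sigma$ and the constants in the assumptions. It never depends on $T$, $\epsilon$ or the particular network.

\subsection{Computing the Optimal Policy}

\begin{theorem}[Validity, cost and length of the brackets]\label{thm:bracket}
Run Algorithm~\ref{alg:bracket} at depth $k$ with an enclosure of slack $\eta$.
\begin{enumerate}
\item[(i)] For every enclosed response pair and every scenario, each returned interval contains its target with probability at least $1-\delta/8$.
\item[(ii)] The total number of calls is at most $(4\Lambda^8)^k$.
\item[(iii)] If $\rho\le\rho_0$, the interval $J(\ba)$ returned at a history $\ba$ satisfies
\[
\frac1T\sum_{t=1}^T\ \sup_{\ba\in[0,1]^{t-1}}\bigl(\E|J(\ba)|\bigr)^2\le c\,\{(1-\delta)^k+\eta\}^2 .
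\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) hold for every value of $\rho$, so the intervals remain valid if the assumed bound $\rho_0$ is wrong. The number of calls depends on neither the horizon nor the neighborhood sizes. Each call accounts for $\mathcal O(T)$ elementary operations and one evaluation of the enclosure.

\begin{theorem}[Fully polynomial planning]\label{thm:plan}
Suppose that $\rho\le\rho_0<1$. For any table with error $\eta$,
\begin{equation}\label{eq:acc}
\frac1T\sum_{t=1}^T\ \sup_{\ba}\ \E\,|\widehat z_t(\ba)-z_t(\ba)|^2\le c\,(\epsilon^2+\eta^2).
\end{equation}
If $\mu$ is known and the table uses $\lceil\epsilon^{-4}\rceil$ independent draws from $\mathcal P_X$, the policy $a_t=\pi(\x_t;\kappa_t,\widehat z_t)$ has $R(T)\le cT\epsilon^2$. Each decision takes at most $cT\epsilon^{-c_0}$ operations, where $c_0$ depends only on $\rho_0$.
\end{theorem}

Taking $\epsilon=1/T$ gives a polynomial-time policy whose \emph{total} loss against exact backward induction tends to zero.

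We count arithmetic, random draws and evaluations of $\mu$ and $\partial_\kappa\mu$ at unit cost. This hides no need for high precision. On rational inputs, Algorithm~\ref{alg:bracket} only forms rational linear combinations of its uniform draws and compares them with rationals of polynomial length. Keeping polynomially many bits of each draw changes its output at an observed history with exponentially small probability.

\subsection{Regret Analysis}

\begin{assumption}[Design]\label{ass:learn}
Model \eqref{eq:model} holds with $\|\phi\|_2\le L_x$, $\|\bm\theta\|_2\le L_\theta$ and $\E\phi(\x)\phi(\x)^\top\succeq\lambda I_d$ for some $\lambda>0$. We take $L=2L_xL_\theta$. Every row of $W$ after the $t_0$-th sums to one, and every column sums to at most $\bar\zeta$, where $\bar\zeta\ge1$.
\end{assumption}

The condition on $W$ says that the exposure is eventually a weighted average and that nobody has unbounded total influence. It covers fixed, square-root and linear windows. For an infinite weight array, let $D_t=\sum_{s\le t<r}w_{rs}$ be the interference still pending at time $t$.

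\begin{theorem}[Regret bound]\label{thm:regret}
Suppose that Assumption~\ref{ass:learn} holds and $\rho\le\rho_0<1$. BRACE runs in polynomial time, knows neither $\bm\theta$ nor $\mathcal P_X$, and satisfies the following.
\begin{enumerate}
\item[(i)] If $T$ is known, then $R(T)\le c\sqrt T$.
\item[(ii)] If $T$ is unknown and the hypotheses hold for every horizon, then for all $T$,
\[
R(T)\le c\Bigl(\sqrt T+D_T+\sum_{j\ge0:\,2^j<T}D_{2^j}\Bigr).
\]
This is $\mathcal O(\sqrt T)$ for windows with $g(t)=\mathcal O(\sqrt t)$.
\end{enumerate}
\end{theorem}

For comparison, the bounds of \citet{xiang2025} on $R_1(T)$ have order $T^{3/4}$ or $T^{5/6}$ at best, plus the number of forced pulls. They concern the additive model and assume a lower bound on the empirical Gram matrix. Theorem~\ref{thm:regret} allows interactions and needs no such assumption. Its rate is optimal even with unlimited computation, by an adaptation of the uninformative-price argument of \citet{broder2012}.

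\begin{proposition}[Statistical lower bound]\label{prop:lower}
Use the window $g(t)=\lfloor\sqrt t\rfloor$ for $t\ge2$, contexts uniform on $[-\frac12,\frac12]$, and standard normal noise. For $T\ge2$, every policy has $R(T)\ge c\sqrt T$ under one of the models $\mu=ax$ and $\mu=ax+\frac14T^{-1/4}(\kappa-\frac12)$.
\end{proposition}

\subsection{Sharpness of the Threshold}

\begin{theorem}[Hardness above the threshold]\label{thm:hard}
Let $x$ be a bounded real context that can be sampled in polynomial time. Suppose that it has a bounded density, which is at least $f_0$ on some open interval. Let $\Gamma$ be rational with $2f_0\Gamma>1$, and let $\bar\zeta>1$. There are a rational $h$ and a constant $c>0$ with the following property. In the known, noiseless model
\[
\mu(x,\kappa,a)=a\,(x+h-\Gamma\kappa),
\]
consider the networks whose rows after the first sum to one and whose columns sum to at most $\bar\zeta$. If a randomized polynomial-time policy has $R(T)\le cT$ on all such networks for all large $T$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
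\end{theorem}

These instances satisfy Assumptions~\ref{ass:smooth}, \ref{ass:margin} and~\ref{ass:learn}, and they have $\rho\le2f\Gamma\bar\zeta^{1/2}$. If the density is continuous or uniform with maximum $f$, then $f_0$ can be arbitrarily close to $f$. So for every $\rho_0>1$ there are hard instances with $\rho\le\rho_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best worst-case regret of a polynomial-time policy on the class $\{\rho\le\rho_0\}$ therefore jumps from order $\sqrt T$ to order $T$ as $\rho_0$ crosses one.

The proof explains the jump. When $2f_0\Gamma>1$, a chain of cohorts does better by alternating between high and low treatment rates than by keeping a steady rate. Each chain must then choose a phase, and coordinating the phases of weakly linked chains is a maximum cut problem. Using two-phase gadgets to encode a cut follows \citet{sly2010} and \citet{slysun2014}.

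\section{Discussions}\label{sec:dis}

\subsection{The Critical Case and Other Working Models}

At $\rho=1$ with a known model, regret $\epsilon T$ remains attainable in polynomial time for each fixed $\epsilon>0$. Indeed, replacing $W$ by $(1-\epsilon')W$ changes each mean outcome by at most $L\epsilon'$, and Theorem~\ref{thm:plan} applies to the shrunken weights. Thus the conclusion of Theorem~\ref{thm:hard} requires $\rho>1$ strictly.

Nonlinear spillovers, such as saturation, are covered by Theorems~\ref{thm:bracket} and~\ref{thm:plan} through $\Gamma_2$. Linearity is used only to analyze the warm-up. By \eqref{eq:acc} and Lemma~\ref{lem:gap}, any estimates of $\tau$, $p$ and $q$ with uniform error $\eta$ give regret $\mathcal O(T\eta^2)$ when $\epsilon\le\eta$.

\subsection{Conclusions and Future Work}

Foresight does not require an additive spillover. The optimal policy can be computed and learned in polynomial time throughout $\rho<1$, and no larger bound on $\rho$ suffices.

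Two limits should be kept in mind. First, the exponent $c_0$ obtained here is large and grows as $\rho_0\to1$. We have not tuned the sample sizes and report no experiments. Second, Theorem~\ref{thm:hard} is a worst-case statement over networks, for interactions in which exposure weakens the treatment. Particular networks, such as sliding windows, and reinforcing interactions may remain tractable beyond the threshold. We leave those cases open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Main Results}

Lemmas~\ref{lem:lip}--\ref{lem:warm} are stated and proved in Appendix~\ref{app:lem}.

\subsection{Proposition~\ref{prop:opt} (Optimal policy)}\label{app:opt}

\begin{proof}
Set $V_{T+1}=0$ and, for $\ba\in[0,1]^{t-1}$,
\[
V_t(\ba)=\E\max_{a\in\{0,1\}}\{\mu(\x,\kappa_t(\ba),a)+V_{t+1}(\ba,a)\}.
\]
On binary histories this is the Bellman recursion. Hence $V^\ast=V_1$, and the rule $\pi(\x_t;\kappa_t,z_t)$ is optimal for $z_t(\ba)=V_{t+1}(\ba,1)-V_{t+1}(\ba,0)$. It remains to show that these $z_t$ satisfy \eqref{eq:iso}, which has only one solution by backward induction.

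Let $H(\kappa,z)=\E[\mu(\x,\kappa,0)+(\tau(\x,\kappa)+z)_+]$. The integrand is uniformly Lipschitz. By Assumption~\ref{ass:margin}, it is almost surely differentiable at any given $(\kappa,z)$. Dominated convergence gives $\partial_zH=p$ and $\partial_\kappa H=q$, which are continuous by Lemma~\ref{lem:lip}. Since $V_t(\ba)=V_{t+1}(\ba,0)+H(\kappa_t,z_t)$, every $V_t$ is continuously differentiable. For $r<t$, with $p$ and $q$ evaluated at $(\kappa_t,z_t)$,
\[
\partial_{a_r}V_t(\ba)=w_{tr}\,q+(1-p)\,\partial_{a_r}V_{t+1}(\ba,0)+p\,\partial_{a_r}V_{t+1}(\ba,1).
\]
Iterating gives the envelope identity
\begin{equation}\label{eq:env}
\partial_{a_r}V_t(\ba)=\sum_{s\ge t}w_{sr}\,\E\,q(\kappa_s,z_s),
\end{equation}
where $a_s\sim\mathrm{Bernoulli}(p(\kappa_s,z_s))$ for $s\ge t$. Substituting this in $z_t(\ba)=\int_0^1\partial_{a_t}V_{t+1}(\ba,\alpha)\,d\alpha$ proves \eqref{eq:iso}.
\end{proof}

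\subsection{Theorem~\ref{thm:bracket} (Brackets)}

\begin{proof}
Let $\mathcal F_j$ contain the input scenario and all randomness used before stage $j$ of the run under study.

\paragraph{Step 1: Validity.}
We use induction on $k$, for all scenarios at once. At $k=0$, the output $[S_0,S_0+m_0]$ always contains the target.

Let $k\ge1$, and consider a question at stage $j<k$. A vote is wrong only if its call misses one of its two targets. By induction this has probability at most $\delta/4$, independently across the $N$ calls. The number of wrong votes therefore has mean and variance at most $\delta N/4$. A wrong answer requires at least $\delta N/2$ wrong votes. By Chebyshev's inequality, it has probability at most $4/(\delta N)$.

Put $X_j=S_j+\int b\,d\nu_j$. Then $X_0$ is the target and $X_k\in[S_k,S_k+m_k]$. If $\xi_1,\dots,\xi_N$ are the questions drawn at stage $j$, then
\[
X_{j+1}-X_j=\Bigl\{\frac{m_j}N\sum_ib(\xi_i)-\int b\,d\nu_j\Bigr\}
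+\frac{m_j}N\sum_{i\text{ answered}}\{\text{answer}_i-b(\xi_i)\}.
\]
Using $N=\Lambda^{4(k-j)}$ and $\Lambda^2\ge8/\delta$, we obtain
\[
\E\bigl[|X_{j+1}-X_j|\bigm|\mathcal F_j\bigr]\le m_j\Bigl(\frac1{2\sqrt N}+\frac4{\delta N}\Bigr)\le m_j\Lambda^{-2(k-j)}.
\]
By the conditional Markov inequality, $|X_{j+1}-X_j|>m_j\Lambda^{-(k-j)}$ has probability at most $\Lambda^{-(k-j)}$. Hence $|X_k-X_0|\le\Delta$ except with probability $1/(\Lambda-1)\le\delta/8$. This proves (i).

\paragraph{Step 2: Cost.}
The largest possible number $n_k$ of calls at depth $k$ satisfies $n_0=1$ and $n_k\le1+2\sum_{j<k}\Lambda^{8(k-j)}n_j$. By induction,
\[
n_k\le1+\tfrac23\Lambda^{8k}(4^k-1)\le(4\Lambda^8)^k .
\]

\paragraph{Step 3: The undecided mass.}
Call a random scenario \emph{regular} if the positions and values of its fixed entries are deterministic and its seeds are independent uniforms. Deterministic histories are regular, and so are prefixes of regular scenarios. Let $d^\kappa_{k,t}$ and $d^z_{k,t}$ be the suprema of $\E|I|$ and $\E|J|$ over regular scenarios for time $t$, at depth $k$. Collect them in $\bm d_k=(\bm d^\kappa_k,\bm d^z_k)\in\R^{2T}$.

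For a fixed question $\xi$, let $\varphi_j(\xi)$ be the probability that a single call at depth $j$ abstains on it. An undecided question has at least $(1-\delta)N$ abstentions. By Markov's inequality, $\xi$ is left undecided at stage $j$ with probability at most $\varphi_j(\xi)/(1-\delta)$.

Resampling is unbiased and answering only removes mass. Thus $\E[\int\varphi\,d\nu_{i+1}\mid\mathcal F_i]\le\int\varphi\,d\nu_i$ for every deterministic $\varphi\ge0$. Applying this to $\varphi_j$ for $i<j$ gives
\begin{equation}\label{eq:mass}
(1-\delta)\,\E[m_{j+1}\mid\omega]\le\E\Bigl[\int\varphi_j\,d\nu_j\Bigm|\omega\Bigr]\le\int\varphi_j\,d\nu_0 .
\end{equation}

Now let $\omega$ be regular. In \eqref{eq:nuk}, the seed $U_s$ is uniform and independent of $\omega_{<s}$, which is the only input of the call that defines $\varphi_j$. The chance that the resulting interval contains $U_s$ is at most its expected length. By \eqref{eq:encl},
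\[
\E\,\varphi_j(\mathsf P,\omega_{<s},U_s)\le Ad^\kappa_{j,s}+Bd^z_{j,s}+\eta .
\]
In \eqref{eq:nuz}, the scenario $\omega^{(s)}$ is regular once we condition on the value of its entry $t$. The level $u$ is independent of it and has density $1/(2L)$. Hence
\[
2L\,\E\,\varphi_j(\mathsf Q,\omega^{(s)},u)\le Cd^\kappa_{j,s}+Ad^z_{j,s}+\eta .
\]
Define a linear map and vectors in $\R^{2T}$ by
\begin{gather*}
\mathsf M(\bm u,\bm v)=\bigl(W(A\bm u+B\bm v),\ W^\top(C\bm u+A\bm v)\bigr),\qquad
\bm w=(W\bm1,W^\top\bm1),\\
\bm m_0=(W\bm1,2LW^\top\bm1),\qquad
\bm m_{j+1}=(\mathsf M\bm d_j+\eta\bm w)/(1-\delta).
\end{gather*}
By \eqref{eq:mass} and the two bounds after it, $\E m_j$ is at most the corresponding coordinate of $\bm m_j$, for every regular scenario and every depth $k\ge j$. The output has length $m_k+2\Delta$, so coordinatewise
\begin{equation}\label{eq:len}
\bm d_k\le\bm m_k+2\sum_{j<k}\Lambda^{-(k-j)}\bm m_j .
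\end{equation}

\paragraph{Step 4: Contraction.}
Use the norm $\|(\bm u,\bm v)\|_\ast^2=C\|\bm u\|_2^2+B\|\bm v\|_2^2$. In the coordinates $(\sqrt C\bm u,\sqrt B\bm v)$, the map $\mathsf M$ is
\[
\begin{pmatrix}W&0\\0&W^\top\end{pmatrix}
\begin{pmatrix}AI_T&\sqrt{BC}I_T\\ \sqrt{BC}I_T&AI_T\end{pmatrix}.
\]
Its norm is therefore at most $\rho\le1-4\delta$. Put
\[
E_j=(1-\delta)^j\|\bm m_0\|_\ast+\frac{\eta\|\bm w\|_\ast}{\delta(1-\delta)}.
\]
We claim that $\|\bm m_j\|_\ast\le E_j$ for all $j$. This holds for $j=0$. Suppose that it holds up to $k$. We have $E_j\le(1-\delta)^{-(k-j)}E_k$ for $j\le k$, and $\Lambda(1-\delta)-1\ge2/\delta$. So \eqref{eq:len} gives
\[
\|\bm d_k\|_\ast\le\Bigl(1+\frac2{\Lambda(1-\delta)-1}\Bigr)E_k\le(1+\delta)E_k .
\]
Since $(1-4\delta)(1+\delta)\le(1-\delta)^2$,
\[
\|\bm m_{k+1}\|_\ast\le(1-\delta)E_k+\frac{\eta\|\bm w\|_\ast}{1-\delta}=E_{k+1}.
\]
This proves the claim, and with it $\|\bm d_k\|_\ast\le(1+\delta)E_k$ for all $k$. Finally, $\|W\|\le(BC)^{-1/2}$, so $\|\bm m_0\|_\ast$ and $\|\bm w\|_\ast$ are at most $c\sqrt T$. Part (iii) follows.
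\end{proof}

\subsection{Theorem~\ref{thm:plan} (Fully polynomial planning)}

\begin{proof}
Let $\tilde z_t$ be the ISO defined by the table.

\paragraph{Step 1: The table has nearly the right ISO.}
Widen the ranges of $p$ and $q$ by $\eta$ on each side. This is an enclosure with slack $2\eta$, and it encloses both $(p,q)$ and $(\widehat p,\widehat q)$. Run Algorithm~\ref{alg:bracket} with it, for the purpose of the proof only. By Theorem~\ref{thm:bracket}(i), $J(\ba)$ contains both $z_t(\ba)$ and $\tilde z_t(\ba)$ with probability at least $1/2$. Hence $|z_t(\ba)-\tilde z_t(\ba)|\le2\E|J(\ba)|$. Apply part (iii) and let the depth tend to infinity:
\begin{equation}\label{eq:stab}
\sum_t\sup_{\ba}|z_t(\ba)-\tilde z_t(\ba)|^2\le cT\eta^2 .
\end{equation}

\paragraph{Step 2: The estimate is close to the table's ISO.}
The enclosure of Section~\ref{sec:decide} encloses the table and has slack $2\eta$. Let $d_t=\sup_{\ba}\E|J(\ba)|$ at the depth used there. Since $(1-\delta)^k\le\epsilon$, we have $\sum_td_t^2\le cT(\epsilon^2+\eta^2)$.

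With probability at least $3/4$, one call contains $\tilde z_t(\ba)$ and has length at most $8d_t$. By Hoeffding's inequality, the median of the midpoints is within $4d_t$ of $\tilde z_t(\ba)$ except with probability $\epsilon^2$. Clipping cannot increase the error, and it bounds the error by $2L\zeta_t$. Therefore
\[
\E|\widehat z_t(\ba)-\tilde z_t(\ba)|^2\le16d_t^2+4L^2\zeta_t^2\epsilon^2 .
\]
Together with $\sum_t\zeta_t^2\le\|W\|^2T$ and \eqref{eq:stab}, this proves \eqref{eq:acc}.

\paragraph{Step 3: Regret and time.}
The grid has $\mathcal O(\epsilon^{-2})$ points. When $\mu$ is known, each table entry is unbiased with variance $\mathcal O(\epsilon^4)$. The functions $p,q$ are Lipschitz, and they are constant in $z$ on each side of $[-2L,2L]$. Thus $\E\eta^2\le c\epsilon^2$, and Lemma~\ref{lem:gap} gives $R(T)\le cT\epsilon^2$. Scanning the table evaluates the enclosure in $\mathcal O(\epsilon^{-2})$ operations. The time bound now follows from Theorem~\ref{thm:bracket}(ii).
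\end{proof}

\subsection{Theorem~\ref{thm:regret} (Regret bound)}

\begin{proof}
Consider a period $(T_1,T_2]$, put $n=n_0+n_1$, and let $G_t$ be the gaps of Lemma~\ref{lem:gap} for horizon $T_2$. A warm-up step has $G_t\le2L+L\bar\zeta$. If the period outlasts the warm-up, condition on all data up to the end of the warm-up. This fixes $\widehat\tau$ and the table. Lemma~\ref{lem:gap} and \eqref{eq:acc} bound the expected sum of the remaining gaps by $cT_2(\|\widehat{\bm\theta}-\bm\theta\|_2^2+\eta^2+T_2^{-2})$. By Lemma~\ref{lem:warm},
\begin{equation}\label{eq:period}
\E\sum_{T_1<t\le T_2}G_t\le c\,(n+T_2/n)\le c\,(\sqrt{T_2}+D).
\end{equation}
For the period $(0,T]$ we have $D=0$, which proves (i).

For (ii), take a period with $T_1<T$ and put $T'=\min(T,T_2)$. By Lemma~\ref{lem:gap}, the expected outcome of any policy on $(T_1,T']$ is
\[
\E\Bigl[V_{T_1+1}-V_{T'+1}-\sum_{T_1<t\le T'}G_t\Bigr],
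\]
where the value functions have horizon $T_2$ and are evaluated on that policy's history. By \eqref{eq:env}, $V_{t+1}$ varies by at most $LD_t$ over all histories. Gaps are nonnegative. So on $(T_1,T']$, any policy beats BRACE by at most $L(D_{T_1}+D_{T'})$ plus the right side of \eqref{eq:period}. Use $D\le D_{T_1}$ and sum over the periods.

If $g(t)=\mathcal O(\sqrt t)$, only $\mathcal O(\sqrt t)$ rows after $t$ reach back to time $t$ or earlier. Hence $D_t=\mathcal O(\sqrt t)$. The running time is polynomial by Theorem~\ref{thm:bracket}(ii), as in the preceding proof.
\end{proof}

\subsection{Proposition~\ref{prop:lower} (Statistical lower bound)}

\begin{proof}
If $w_{ts}>0$, then $\lfloor\sqrt s\rfloor\le g(t)\le\lfloor\sqrt s\rfloor+1$. It follows that $\zeta_s\le2$ for all $s$ and $\zeta_s\ge\frac12$ for $s\le T/2$. Also $\|W\|^2\le2$ and $\|W\|_F^2=\sum_{t\ge2}1/g(t)\le4\sqrt T$.

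Put $\epsilon=T^{-1/4}/4$. Index the two models by $i=0,1$, with regrets $R_i$. Their ISOs are $i\epsilon\zeta_t$. Let $p_t$ be the probability of treatment given the history before $x_t$, including the policy's internal randomness. It is the same function of the history in both models. Treating with probability $p_t$ gives $x_ta_t$ a conditional mean of at most $p_t(1-p_t)/2$. Lemma~\ref{lem:gap} then yields
\[
R_i\ge\E_iY_i,\qquad Y_i=\tfrac12\sum_t\bigl(p_t-\tfrac12-i\epsilon\zeta_t\bigr)^2 .
\]
On every path, $Y_0+Y_1\ge\frac14\epsilon^2\sum_t\zeta_t^2\ge c\sqrt T$.

Assume that $R_0\le\sqrt T$, since otherwise we are done. The vector $(\kappa_t-\frac12)_t$ is the sum of $W(\ba-\bm p)$, $W(\bm p-\frac12\bm1)$ and $(-\frac12,0,\dots,0)$. The $a_t-p_t$ are martingale differences with variance at most $\frac14$. So the Kullback--Leibler divergence between the two laws is
\[
\frac{\epsilon^2}2\,\E_0\sum_t\bigl(\kappa_t-\tfrac12\bigr)^2\le\frac{3\epsilon^2}2\bigl(\sqrt T+4R_0+\tfrac14\bigr)\le\frac12 .
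\]
By Pinsker's inequality, the two laws share mass at least $\frac12$. Hence $R_0+R_1\ge\frac12\inf(Y_0+Y_1)\ge c\sqrt T$.
\end{proof}

\subsection{Theorem~\ref{thm:hard} (Hardness)}

For a graph $\mathcal G$, let $\chi(\mathcal G)$ be the smallest fraction of edges left uncut by a bipartition of its vertices. We use the following consequence of \citet{berman1999}: there is $\epsilon_0>0$ such that estimating $\chi(\mathcal G)$ within additive error $\epsilon_0$ is NP-hard on $3$-regular graphs.

\begin{proof}
Let $F(u)$ be the expectation of $(x+h)a$ when the fraction $u$ of individuals with the largest $x$ is treated. No rule with treatment probability $u$ gives more. The function $F$ is continuous and concave on $[0,1]$. Define
\[
\Psi(u,u')=\tfrac12\{F(u)+F(u')\}-\Gamma uu',\qquad\Psi^\ast=\max_{[0,1]^2}\Psi .
\]

\paragraph{Step 1: Choosing $h$ so that alternation is optimal.}
Take $x_0$ in the interval where the density is at least $f_0$. Set $u_0=\Pr(x>x_0)$ and $h=2\Gamma u_0-x_0$. As $x_0$ varies, $h$ covers an open interval. Since $F'(u_0)=x_0+h=2\Gamma u_0$, the point $u_0$ maximizes the concave function $\Psi(u,u)$. Near $u_0$, the derivative $F'$ is $(1/f_0)$-Lipschitz. Thus, for small $v\ne0$,
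\[
\Psi(u_0+v,u_0-v)-\Psi(u_0,u_0)\ge\Bigl(\Gamma-\frac1{2f_0}\Bigr)v^2>0 .
\]
So no maximizer of $\Psi$ lies on the diagonal.

The value $\Psi^\ast$ is convex in $h$, and $(u+u')/2$ is a subgradient for every maximizer $(u,u')$. Fix an $h$ in the above interval at which $\Psi^\ast$ is differentiable. All maximizers then have the same mean $\bar p$. They form a set $\{(\bar p+v,\bar p-v):v\in\mathcal V\}$, where $\mathcal V$ is compact and symmetric and $v_0=\min_{v\in\mathcal V}|v|>0$.

\paragraph{Step 2: The network.}
Let $\mathcal G$ be $3$-regular with $n$ vertices. A rational $\epsilon\in(0,1)$, an even $\ell\ge4$ and an integer $m$ will be chosen later, independently of $\mathcal G$. Put $N=n\ell m$ and $T=2N$.

The first $N$ individuals form a \emph{prefix} with $w_{t,t-1}=1$. The other $N$ form the \emph{main part}. It consists of cohorts $(i,j)$ of size $m$, one for each vertex $i$ and layer $j=1,\dots,\ell$, which arrive in order of $j$. A member of $(i,j)$ spreads weight $1-\epsilon$ evenly over $(i,j-1)$. It spreads weight $\epsilon$ evenly over the three cohorts $(i',j-2)$ with $i'$ adjacent to $i$. Weight addressed to a layer below $1$ is spread evenly over the prefix instead. All rows after the first sum to one. All columns sum to at most $1+2/\ell$, which is at most $\bar\zeta$ for large $\ell$.

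Let $W'$ be the weights within the main part, and let $V'$ be the optimal value for $W'$. Deleting the weights between the two parts changes the total outcome of any action sequence by at most $2\Gamma N/\ell$. After deletion, the two parts are independent problems. No policy exceeds the optimal value on the prefix. Hence a policy with $R(T)\le cT$ has expected outcome
\begin{equation}\label{eq:main}
V'+\mathcal O\bigl(N(\ell^{-1}+c)\bigr)
\end{equation}
on the main part. Implied constants here and below do not depend on $\mathcal G,\epsilon,\ell,m$ or $c$.

\paragraph{Step 3: Removing the randomness.}
For $\bm p\in[0,1]^N$, let $\mathcal J(\bm p)=\sum_tF(p_t)-\Gamma\bm p^\top W'\bm p$. Deterministic thresholds make the actions independent and attain $\mathcal J(\bm p)$.

Conversely, for any policy, let $p_t$ be its treatment probability given the past. Its conditional mean outcome at $t$ is at most $F(p_t)-\Gamma p_t\kappa_t$. Each row of $W'$ has Euclidean norm at most $m^{-1/2}$. Orthogonality of the differences $a_s-p_s$ therefore gives $\E|\kappa_t-(W'\bm p)_t|\le m^{-1/2}$. It follows that $V'=\max\mathcal J+\mathcal O(Nm^{-1/2})$.

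The quadratic term of $\mathcal J$ depends only on cohort means, and $F$ is concave. So we may take $\bm p$ equal to a constant $p_{ij}$ on each cohort. Reading $j$ modulo $\ell$ changes $\mathcal J/N$ by at most $2\Gamma/\ell$ and turns it into
\[
\mathcal K=\langle\Psi(p_{ij},p_{i,j-1})\rangle+\Gamma\epsilon\,\mathcal E,\qquad
\mathcal E=\langle p_{ij}p_{i,j-1}-p_{ij}p_{i',j-2}\rangle .
\]
The angle brackets average over $j$ and over the $3n$ directed edges $(i,i')$.

\paragraph{Step 4: The optimum encodes a maximum cut.}
We show that, as $\epsilon\to0$,
\begin{equation}\label{eq:cut}
\max\mathcal K=\Psi^\ast-2\Gamma v_0^2\,\epsilon\,\{\chi(\mathcal G)+o(1)\},
\end{equation}
uniformly in $\mathcal G$ and $\ell$. Put $v_{ij}=(-1)^j(p_{ij}-\bar p)$. The linear terms in $\mathcal E$ cancel because $\mathcal G$ is regular, leaving
\[
\mathcal E=-\langle v_{ij}v_{i,j-1}+v_{ij}v_{i',j-2}\rangle .
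\]
Setting $v_{ij}=\pm v_0$ according to the side of $i$ in an optimal cut gives $\mathcal K=\Psi^\ast-2\Gamma v_0^2\epsilon\chi(\mathcal G)$.

For the reverse inequality, take a maximizer of $\mathcal K$. Since $|\mathcal E|\le1$, comparison with the preceding configuration gives $\langle\Psi^\ast-\Psi(p_{ij},p_{i,j-1})\rangle\le2\Gamma\epsilon$. Let $r_{ij}$ be the sup-norm distance from $(p_{ij},p_{i,j-1})$ to the maximizers of $\Psi$. By compactness, for each $r>0$ there is $\iota(r)>0$ such that $\Psi\le\Psi^\ast-\iota(r)$ at distance at least $r$. Therefore $\langle r_{ij}\rangle\le r+2\Gamma\epsilon/\iota(r)$, and so $\langle r_{ij}\rangle=o(1)$ uniformly.

By Step 1, $|v_{ij}-v_{i,j-1}|\le2r_{ij}$ and $|v_{ij}|\ge v_0-r_{ij}$. The first inequality gives
\[
\mathcal E=-\langle v_{ij}^2+v_{ij}v_{i'j}\rangle+o(1)=-\tfrac12\langle(v_{ij}+v_{i'j})^2\rangle+o(1).
\]
In each layer, the signs of the $v_{ij}$ define a cut, with zero counted as positive. This cut leaves at least a fraction $\chi(\mathcal G)$ of the edges uncut. On such an edge, the second inequality gives $(v_{ij}+v_{i'j})^2\ge4v_0^2-4v_0(r_{ij}+r_{i'j})$. Hence $\mathcal E\le-2v_0^2\chi(\mathcal G)+o(1)$, which proves \eqref{eq:cut}.

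\paragraph{Step 5: The reduction.}
By \eqref{eq:main}, Step 3 and \eqref{eq:cut}, the policy's expected outcome per individual in the main part is
\[
\Psi^\ast-2\Gamma v_0^2\epsilon\,\chi(\mathcal G)+o(\epsilon)+\mathcal O(\ell^{-1}+m^{-1/2}+c).
\]
Choose $\epsilon$, and then $\ell$, $m$ and $c$, so that the error is below $\Gamma v_0^2\epsilon\epsilon_0/2$. Replacing $h$ by $h'$ changes each outcome by at most $|h-h'|$. So for a rational $h'$ close enough to $h$, the error stays below $\Gamma v_0^2\epsilon\epsilon_0$. We use this $h'$ in the theorem.

Outcomes are bounded. A constant number of simulated runs of the policy therefore estimates its mean outcome on the main part to any fixed accuracy, with probability at least $2/3$. With fixed rational approximations to $\Psi^\ast$ and $v_0$, this determines $\chi(\mathcal G)$ within $\epsilon_0$. The network has size $\mathcal O(n)$, and small graphs can be solved by enumeration. Thus an NP-hard problem is solved in randomized polynomial time.
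\end{proof}

\section{Auxiliary Lemmas}\label{app:lem}

\begin{lemma}\label{lem:lip}
With the constants in \eqref{eq:rho},
\begin{align*}
|p(\kappa,z)-p(\kappa',z')|&\le A|\kappa-\kappa'|+B|z-z'|,\\
|q(\kappa,z)-q(\kappa',z')|&\le C|\kappa-\kappa'|+A|z-z'| .
\end{align*}
\end{lemma}

\begin{proof}
It suffices to take $\kappa,\kappa'\in[0,1]$. Put $l=\Gamma|\kappa-\kappa'|+|z-z'|$. Then $p(\kappa',z')$ lies between $p(\kappa,z-l)$ and $p(\kappa,z+l)$, which proves the first bound. Next,
\[
q(\kappa,z)=\E\,\partial_\kappa\mu(\x,\kappa,0)+\E[\partial_\kappa\tau\,\I\{\tau+z\ge0\}]
\]
is $f\Gamma$-Lipschitz in $z$. For the dependence on $\kappa$, let $\varrho$ be a continuous, compactly supported probability density, and put $\Phi(u)=\int_{-u}^\infty\varrho$. Then
\[
\int q(\kappa,z)\varrho(z)\,dz=\E\bigl[\{1-\Phi(\tau)\}\,\partial_\kappa\mu(\x,\kappa,0)+\Phi(\tau)\,\partial_\kappa\mu(\x,\kappa,1)\bigr].
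\]
Its derivative in $\kappa$ has absolute value at most $\Gamma_2+\E[(\partial_\kappa\tau)^2\varrho(-\tau)]\le\Gamma_2+f\Gamma^2$. Let $\varrho$ concentrate at a point and use continuity in $z$.
\end{proof}

The first part of the next lemma is the performance difference identity \citep{kakade2002}.

\begin{lemma}\label{lem:gap}
For any policy, put $G_t=|\tau(\x_t,\kappa_t)+z_t|\,\I\{a_t\ne\pi(\x_t;\kappa_t,z_t)\}$, with $\kappa_t$ and $z_t$ evaluated on the policy's own history. With $V_t$ as in Appendix~\ref{app:opt},
\[
\E\,\mu(\x_t,\kappa_t,a_t)=\E[V_t-V_{t+1}-G_t],\qquad R(T)=\sum_t\E\,G_t .
\]
If $a_t=\I\{\widehat\tau(\x_t,\kappa_t)+\widehat z_t\ge0\}$, where $\widehat\tau$ and $\widehat z_t$ are determined before $\x_t$ is drawn, then
\[
\E\,G_t\le f\,\E\bigl(\|\widehat\tau-\tau\|_\infty+|\widehat z_t-z_t|\bigr)^2 .
\]
\end{lemma}

\begin{proof}
The gap $G_t$ is the amount by which $a_t$ falls short of the maximum in the Bellman recursion. Taking expectations gives the first identity, and summing gives the second. Put $l=\|\widehat\tau-\tau\|_\infty+|\widehat z_t-z_t|$. A wrong action requires $|\tau+z_t|\le l$. So the conditional mean of $G_t$ is at most $f\int_{-l}^l|u|\,du=fl^2$.
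\end{proof}

\begin{lemma}\label{lem:warm}
Under Assumption~\ref{ass:learn}, suppose that the warm-up of length $n=n_0+n_1$ fits in its period. Let $\eta$ be the error of the resulting table. Given any history up to $T_1$, we have $\E\|\widehat{\bm\theta}-\bm\theta\|_2^2\le c/n$ and $\E\eta^2\le c/n$.
\end{lemma}

\begin{proof}
Let $\bar\kappa_0$ and $\bar\kappa_1$ be the average exposures in the two phases. Then $\E\bar\kappa_0\le\frac14+D/n_0\le\frac5{16}$. The rows of the second phase have total weight $n_1$. At most $\bar\zeta n_0+D\le\frac{17}{64}n_1$ of it falls on individuals before that phase. Hence $\E\bar\kappa_1\ge\frac34\cdot\frac{47}{64}>\frac12$. The warm-up actions are independent, so each average has variance at most $n\bar\zeta^2/n_0^2\le c/n$. Thus $\bar\kappa_1-\bar\kappa_0\ge\frac18$ except with probability $c/n$.

On this event, Jensen's inequality gives
\[
K:=\sum_t(1,\kappa_t)^\top(1,\kappa_t)\succeq n_0\sum_{i=0,1}(1,\bar\kappa_i)^\top(1,\bar\kappa_i)\succeq\frac{n_0}{256}I_2,
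\]
where $t$ runs over the warm-up. The last step holds because the sum over $i$ has determinant at least $1/64$ and trace at most $4$.

The regressor is $\bm\psi_t=(1-a_t,a_t)^\top\otimes(1,\kappa_t)^\top\otimes\phi(\x_t)$. The sum of the conditional means of $\bm\psi_t\bm\psi_t^\top$ dominates $\frac\lambda4I_2\otimes K\otimes I_d$. The Gram matrix differs from that sum by a martingale whose squared Frobenius norm has mean at most $4L_x^4n$. So the smallest eigenvalue of the Gram matrix is at least $\lambda n_0/2048$, except with probability $c/n$. Also $\E\|\sum_t\bm\psi_te_t\|_2^2\le2L_x^2\sigma^2n$. Projection cannot increase the estimation error, and it bounds the error by $2L_\theta$ on the exceptional event. This proves the first claim.

Let $\mathbb P_n$ be the empirical law of the warm-up contexts, and put
\[
\Xi=\sup_{\bm v\in\R^d,\,z\in\R}\bigl\|(\mathbb P_n-\mathcal P_X)\bigl[(1,\phi^\top)\,\I\{\phi^\top\bm v+z\ge0\}\bigr]\bigr\|_2 .
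\]
For a uniformly bounded VC-subgraph class, the supremum of $|\mathbb P_n-\mathcal P_X|$ has second moment $\mathcal O(1/n)$ \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. Applying this to each coordinate gives $\E\Xi^2\le c/n$.

At any $(\kappa,z)$, the rules based on $\widehat\tau$ and $\tau$ disagree on a set of $\mathcal P_X$-probability at most $2f\|\widehat\tau-\tau\|_\infty\le c\|\widehat{\bm\theta}-\bm\theta\|_2$. So the table's error at grid points is at most $c(\Xi+\|\widehat{\bm\theta}-\bm\theta\|_2)$. By Lemma~\ref{lem:lip}, extending it off the grid adds at most $c/T_2\le c/n$. This proves the second claim.
\end{proof}

\end{document}
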